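# Price of anarchy in electric vehicle charging control games: The four-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game in which $m$ plug-in electric vehicles, each with its own energy requirement and rate limits, schedule their charging over $h$ time slots at a price proportional to total demand. Its price of anarchy is known to be $1+O(1/m)$. For unit chargers and unit price coefficients, we determine the worst-case excess cost of the Nash equilibrium for every $m$ and $h$, up to a factor $1+O(m^{-1/3})$. The excess is at most $h(m/36)^{2/3}$, and neither the exponent nor the constant can be improved. When demand per slot is proportional to $m$, the worst price of anarchy over all horizons is therefore $1+\Theta(m^{-4/3})$. The exponent $4/3$ is attained almost surely by vehicles drawn from one fixed distribution, and the upper bound extends to convex price curves. In a radial distribution network with $d$ layers of capacity limits, we show that the sharp exponent is $2^{d+2}/(2^{d+2}-1)$, that is, $4/3,\ 8/7,\ 16/15,\dots$

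## 1 Introduction

Plug-in electric vehicles (PEVs) can move their consumption to the hours in which the grid is lightly loaded. If they are managed by one entity, this leads to a convex valley filling problem [1]. If each vehicle minimizes its own bill, it leads to a non-cooperative game [2]. The case for the second architecture rests on the claim that selfish behaviour costs little in a large population.

Deori, Margellos and Prandini [3] proved this claim for heterogeneous, constrained vehicles and linear prices. They showed that the Nash equilibrium minimizes the social cost plus a quadratic penalty, and deduced that the price of anarchy [4] tends to one almost surely. Their argument gives the rate $O(1/m)$ for $m$ vehicles. Convergence was extended in [5] to general convex constraints and monomial prices, with rate $O(m^{-1/2})$. The distance between the per capita loads of Nash and Wardrop equilibria was bounded by $O(m^{-1/2})$ in [6, 7]. Bounds that do not depend on the population size, for a social cost counting only the players' bills, can be found in [8, 9].

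These results leave open how inefficient a finite population can actually be, and how the answer depends on the time resolution. Nonlinear prices and distribution networks were listed as further open directions in [3]. This paper makes the following contributions.

(1) We determine the worst-case inefficiency of the game of [3]. Theorem 1 bounds the excess cost by the cubic norm of the charger ratings, with the optimal constant. Theorem 2 gives the worst case as a function of both $m$ and the number of slots $h$. With $T=(h^3-h)/12$, it is asymptotic to
$$\frac{mT}{m+4T}\quad\text{if } h^3-h\le 6m,\qquad\qquad h\Big(\frac m{36}\Big)^{2/3}\quad\text{if } h^3/m\to\infty .$$
The first formula is exact whenever $2T$ divides $m$. For a day of 15 minute slots, its range begins only at $m=147\,440$, so asymptotics with $h$ fixed do not describe the worst case for smaller fleets.

(2) We show that the exponent $4/3$ is also sharp for i.i.d. populations with a fixed distribution (Theorem 3), and that the upper bound survives for convex price curves (Theorem 4). For price functions that differ between slots, Nash equilibria approach Wardrop equilibria at the sharp rate $m^{-2/3}$ (Theorem 5).

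(3) For radial networks with $d$ layers of capacity limits, we prove matching upper and lower bounds of order $m^{-2^{d+2}/(2^{d+2}-1)}$ (Theorem 6). The upper bound does not depend on the number of slots or of feeders.

Some of our ingredients have classical counterparts. We use isotonic regression [10], and the fact that one allocation minimizes all convex load costs at once [11, 12, 1]. Summing an inequality over the players is the pattern of smoothness proofs [8], although our certificate depends on the ranking of all equilibrium prices. The counting of price bands in Section 6 resembles the counting of distance layers by Even and Tarjan [13].

Section 2 introduces the problem, and Section 3 determines its worst-case inefficiency. Sections 4, 5 and 6 treat random populations, nonlinear prices and networks, respectively. Section 7 concludes.

## 2 The charging control problem

### 2.1 Cooperative set-up

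Let $I=\{1,\dots,m\}$ and $H=\{1,\dots,h\}$, with $h\ge2$. Vehicle $i$ chooses a charging profile in
$$X^i=\Big\{x^i\in\mathbb R^h:\ \sum_{t}x^i_t=\gamma^i,\quad \underline x^i_t\le x^i_t\le \overline x^i_t\ \text{ for all } t\Big\}.$$
Let $X=\prod_iX^i$ and let $x^0_t$ be the non-PEV demand. The total load is $L_t(x)=x^0_t+\sum_ix^i_t$ and the price is $p_tL_t(x)$. A social optimum $x^\star$ is a minimizer over $X$ of
$$F(x)=\sum_tp_tL_t(x)^2 .$$

**Assumption 1.** The sets $X^i$ are nonempty, $\gamma^i>0$, $0\le\underline x^i_t\le\overline x^i_t<\infty$, $x^0_t\ge0$ and $p_t>0$.

This assumption is in force throughout. Define
$$w_t=\frac1{p_t},\quad W=\sum_tw_t,\quad r_i=\max_tp_t\overline x^i_t,\quad R=\sum_ir_i^3,\quad \bar\pi=\frac{\sum_tx^0_t+\sum_i\gamma^i}{W}.$$
To interpret these quantities, let $w_t$ be the duration of slot $t$ and let the price equal the power drawn. Then $W$ is the length of the day, $r_i$ is the rating of charger $i$, and $\bar\pi$ is the mean power. None of these three changes when slots are subdivided.

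We write $\|v\|_w^2=\sum_tw_tv_t^2$, $\|v\|_p^2=\sum_tp_tv_t^2$, $w(Q)=\sum_{t\in Q}w_t$ and $a_+=\max\{a,0\}$. The inner product is the standard one. By the Cauchy–Schwarz inequality,
$$F(x^\star)\ge W\bar\pi^2 .\tag{1}$$
For $x,z\in X$, with $\pi_t=p_tL_t(x)$ and $D=L(x)-L(z)$, expanding the squares gives
$$F(x)-F(z)=2\langle\pi,D\rangle-\|D\|_p^2 .\tag{2}$$

### 2.2 Non-cooperative set-up

Vehicle $i$ now minimizes its bill $\sum_tx^i_tp_tL_t(x)$ over $X^i$. The bill is convex in $x^i$. Hence $x\in X$ is a Nash equilibrium if and only if there are numbers $\mu_i$ such that, with $\pi_t=p_tL_t(x)$,
$$x^i_t>\underline x^i_t\ \Rightarrow\ \pi_t+p_tx^i_t\le\mu_i,\qquad x^i_t<\overline x^i_t\ \Rightarrow\ \pi_t+p_tx^i_t\ge\mu_i .\tag{3}$$
Since $\underline x^i_t\ge0$ and $\overline x^i_t\le w_tr_i$, these conditions imply that, for all $t$,
$$x^i_t-\underline x^i_t\le w_t(\mu_i-\pi_t)_+,\qquad \overline x^i_t-x^i_t\le w_t(\pi_t-\mu_i+r_i)_+ .\tag{4}$$

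Conditions (3) are also the optimality conditions for minimizing $F(x)+\sum_i\|x^i\|_p^2$ over $X$. The game therefore has a unique Nash equilibrium $x^N$, namely the minimizer of this function [3, Proposition 4].

**Definition 1.** The excess cost is $\Delta=F(x^N)-F(x^\star)$, and the price of anarchy is $\mathrm{PoA}=F(x^N)/F(x^\star)$.

Comparing the penalized costs of $x^N$ and $x^\star$, as in [3], gives
$$\Delta\le\sum_i\|x^{\star,i}\|_p^2\le W\sum_ir_i^2 .\tag{5}$$
For bounded ratings and $\bar\pi$ proportional to $m$, this is the rate $\mathrm{PoA}-1=O(1/m)$.

## 3 Nash equilibria versus social optima

### 3.1 Nash equilibria as responses to a corrected price

At equilibrium, a vehicle could lower its bill at frozen prices by rearranging its charging among the slots with price in $[\mu_i-r_i,\mu_i]$. The saving is large only if many slots have such prices. We therefore flatten the price wherever its values are crowded. A single correction works for all vehicles.

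In the next proposition $w$, $\pi$ and $r_i$ are arbitrary and need not come from a game.

**Proposition 1.** Let $w\in\mathbb R^h_{>0}$, $\pi\in\mathbb R^h$ and $\beta>0$. Put $W=\sum_tw_t$ and $T=(W^3-\sum_tw_t^3)/12$. There is $g\in\mathbb R^h$, with $\|\pi-g\|_w^2\le\beta^2T$, that has the following property. If $x^i\in X^i$ satisfies (4) for some $\mu_i\in\mathbb R$ and $r_i>0$, then for all $z^i\in X^i$,
$$\langle g,x^i-z^i\rangle\ \le\ \frac18\max_{Q\subseteq H}\,w(Q)\big(r_i-\beta w(Q)\big)_+^2\ \le\ \frac{r_i^3}{54\beta}.\tag{6}$$

**Proof.** 1) *Construction.* Relabel the slots so that $\pi_1\le\dots\le\pi_h$. Divide $[-W/2,W/2]$ into consecutive intervals of lengths $w_1,\dots,w_h$, and let $q_t$ be their midpoints. Integrating $s^2$ over these intervals gives $\|q\|_w^2=T$.

Let $g$ be the projection of $\pi-\beta q$, in the norm $\|\cdot\|_w$, onto the cone of nondecreasing vectors. The vector $\pi$ is its own projection and projections are nonexpansive, so $\|\pi-g\|_w^2\le\beta^2T$.

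Put $e=\pi-\beta q-g$ and $M_t=\sum_{l\le t}w_le_l$, with $M_0=0$. The projection satisfies $\sum_tw_te_tv_t\le0$ for every nondecreasing $v$, with equality for $v=g$. Testing with constant vectors, step vectors and $g$ yields
$$M_h=0,\qquad M_t\ge0,\qquad M_t(g_{t+1}-g_t)=0\quad(t<h).$$
Summation by parts then gives, for any $\lambda$ and $s\le t$,
$$\sum_{l=s}^tw_l(g_l-\lambda)e_l=(g_t-\lambda)M_t-(g_s-\lambda)M_{s-1}.\tag{7}$$

2) *Choice of a reference level.* We drop the index $i$. For $\lambda\in\mathbb R$, let
$$b_+=w(\{t:g_t\le\lambda\})-W/2,\qquad b_-=w(\{t:g_t<\lambda\})-W/2 .$$
The function $\lambda\mapsto\lambda+\beta b_+$ is increasing, right-continuous and unbounded in both directions. Its left limit is $\lambda+\beta b_-$. We can therefore fix $\lambda$ such that
$$\lambda+\beta b_-\le\mu-r/2\le\lambda+\beta b_+ .\tag{8}$$
Let $Q_+=\{t:g_t>\lambda,\ \pi_t<\mu\}$ and $Q_-=\{t:g_t<\lambda,\ \pi_t>\mu-r\}$. Since $\sum_t(x_t-z_t)=0$, (4) gives $\langle g,x-z\rangle\le A_++A_-$, where
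$$A_+=\sum_{t\in Q_+}w_t(g_t-\lambda)(\mu-\pi_t),\qquad A_-=\sum_{t\in Q_-}w_t(\lambda-g_t)(\pi_t-\mu+r).$$

3) *Estimation of $A_\pm$.* An empty set contributes zero, so we consider nonempty ones. As $g$ and $\pi$ are nondecreasing, $Q_+$ is an interval starting at the first index $s$ with $g_s>\lambda$, and $M_{s-1}=0$. Likewise, $Q_-$ is an interval ending at the last index $t$ with $g_t<\lambda$, and $M_t=0$. The sum (7) is thus nonnegative over each of the two intervals. Substituting $\pi=g+\beta q+e$, we obtain
$$A_+\le\sum_{Q_+}w_t(g_t-\lambda)(\mu-g_t-\beta q_t),\qquad A_-\le\sum_{Q_-}w_t(\lambda-g_t)(g_t+\beta q_t-\mu+r).$$

In each sum the two bracketed factors are oppositely ordered, and the first is positive. By Chebyshev's sum inequality, the $w$-average of their product is at most the product of their $w$-averages. With $S_\pm=w(Q_\pm)$, the $w$-average of $q$ over $Q_\pm$ is $b_\pm\pm S_\pm/2$. Using $ab\le(a+b)_+^2/4$ for $a>0$, and then (8), we get
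$$A_+\le\frac{S_+}4\Big(\mu-\lambda-\beta b_+-\frac{\beta S_+}2\Big)_+^2\le\frac{S_+(r-\beta S_+)_+^2}{16},$$
$$A_-\le\frac{S_-}4\Big(\lambda+\beta b_--\mu+r-\frac{\beta S_-}2\Big)_+^2\le\frac{S_-(r-\beta S_-)_+^2}{16}.$$
This proves the first inequality in (6). The second holds because the maximum of $S(r-\beta S)_+^2$ over $S\ge0$ is $4r^3/(27\beta)$, attained at $S=r/(3\beta)$. $\square$

### 3.2 Price of anarchy

**Theorem 1.** For every instance of the game,
$$\Delta\le W\Big(\frac R{36}\Big)^{2/3},\qquad\text{and hence}\qquad \mathrm{PoA}\le1+\frac1{\bar\pi^2}\Big(\frac1{36}\sum_ir_i^3\Big)^{2/3}.$$

**Proof.** Let $x=x^N$, $z=x^\star$ and $D=L(x)-L(z)$. Let $g$ be given by Proposition 1 for the equilibrium price $\pi$. We have $2\langle\pi-g,D\rangle-\|D\|_p^2\le\|\pi-g\|_w^2$. Thus (2) and (6) give
$$\Delta\le\beta^2T+2\sum_i\langle g,x^i-z^i\rangle\le\frac{\beta^2W^3}{12}+\frac R{27\beta}.\tag{9}$$
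For $\beta=(2R/9)^{1/3}/W$, the right-hand side equals $\frac W4(2R/9)^{2/3}=W(R/36)^{2/3}$. The second claim follows from (1). $\square$

### 3.3 Worst-case populations

We call an instance *normalized* if $p_t=1$ and $\overline x^i_t\le1$ for all $i$ and $t$. Then $W=h$ and $T=(h^3-h)/12$. Let $\Gamma(m,h)$ be the supremum of $\Delta$ over normalized instances with $m$ vehicles and $h$ slots. Define
$$\psi(\beta)=\max_{S\in\{1,2,\dots\}}S(1-\beta S)_+^2,\qquad B(m,h)=\min_{\beta>0}\Big\{\beta^2T+\frac m4\,\psi(\beta)\Big\}.\tag{10}$$
In this subsection, $O(\cdot)$ and $\asymp$ hide absolute constants.

**Theorem 2.** There is an absolute constant $C$ such that, for all $m\ge1$ and $h\ge2$,
$$(1-Cm^{-1/3})\,B(m,h)\le\Gamma(m,h)\le B(m,h).$$
Moreover:

a) If $h^3-h\le6m$, then $B(m,h)=mT/(m+4T)$. If $2T$ divides $m$, then $\Gamma(m,h)=B(m,h)$.

b) If $h^3-h>6m$, then $B(m,h)\asymp hm^{2/3}$. As $h^3/m\to\infty$, $B(m,h)=(1+o(1))\,h(m/36)^{2/3}$.

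The lower bound uses vehicles that differ only in the energy they request. Their equilibrium load is a staircase.

**Proposition 2.** Split $H$ into $k\ge2$ consecutive blocks of sizes $S_1\le\dots\le S_k$, and let $\beta>0$ satisfy $\beta S_{k-1}<1$. Put $\varphi(b)=\beta b(h-b)/2$ and, for $j<k$,
$$\varphi_j=\varphi(S_1+\dots+S_j),\qquad \nu_j=\frac{4\varphi_j}{S_j(1-\beta S_j)} .$$
If $\eta\in(0,1]$ and $\sum_{j<k}\lceil\eta\nu_j\rceil\le m$, there is a normalized instance with $m$ vehicles, all with limits $[0,1]$ in every slot, such that
$$\Delta\ge\eta\Big(2\beta\sum_{j<k}S_j\varphi_j+\frac14\sum_{j<k}\nu_jS_j(1-\beta S_j)^2-\beta^2T\Big).\tag{11}$$
Its equilibrium loads differ by at most $k$, and the smallest can be given any value that is at least $m$.

**Proof.** Let $\delta_j=(1+\beta S_j)/2\in(1/2,1)$. Choose $\ell_1\ge m$ and set $\ell_{j+1}=\ell_j+\delta_j$. Assign the $m$ vehicles to types $j=1,\dots,k-1$, with at least $\eta\nu_j$ vehicles of type $j$. A vehicle of type $j$ charges at rate

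- $1$ on the blocks before block $j$,
- $(1+\delta_j)/2$ on block $j$,
- $(1-\delta_j)/2$ on block $j+1$,
- $0$ on the remaining blocks.

This defines $\gamma^i$. Choose $x^0$ so that the load is $\ell_j$ throughout block $j$. It is nonnegative because $\ell_j\ge m$.

Conditions (3) hold with $\mu_i=\ell_j+(1+\delta_j)/2=\ell_{j+1}+(1-\delta_j)/2$. Indeed, on earlier blocks the load plus one is at most $\ell_j+1/2\le\mu_i$, and on later blocks the load is at least $\ell_{j+1}+1/2\ge\mu_i$. The profile is therefore the Nash equilibrium.

A vehicle of type $j$ can move any amount of energy up to $S_j(1-\delta_j)/2=S_j(1-\beta S_j)/4$ from block $j+1$ to block $j$, uniformly over the slots of each block. Together, these vehicles can move $\eta\varphi_j$. Let $z$ be the profile obtained by making these moves for all $j$, and let $D=L(x^N)-L(z)$. Then $\langle\pi,D\rangle=\eta\sum_j\delta_j\varphi_j$.

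On each block, $D$ equals the block average of
$$\eta\big(\varphi(t-1)-\varphi(t)\big)=\eta\beta\big(t-\tfrac{h+1}2\big).$$
Hence $\|D\|_p^2\le\eta^2\beta^2T\le\eta\beta^2T$. Now (11) follows from (2) and the identity $2\delta_j\varphi_j=2\beta S_j\varphi_j+\nu_jS_j(1-\beta S_j)^2/4$. $\square$

**Proof of Theorem 2.** In a normalized instance, (4) holds with $r_i=1$ and every $w(Q)$ is an integer. The first inequalities in (6) and (9) then give $\Gamma\le B$. In proving the lower bound with the factor $1-Cm^{-1/3}$, we may assume that $m$ exceeds an absolute constant.

Let $f(\beta)$ be the function minimized in (10). The function $s\mapsto s(1-\beta s)_+^2$ increases up to $s=1/(3\beta)$ and is nonincreasing afterwards. Therefore
$$f(\beta)\ge\beta^2T+\tfrac m4(1-\beta)_+^2,\quad\text{with equality for }\beta\ge\tfrac13 .\tag{12}$$
The right-hand side is minimized at $\beta_0=m/(m+4T)$, with value $mT/(m+4T)$. Note that $\beta_0\ge1/3$ if and only if $h^3-h\le6m$.

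1) *Case $h^3-h\le6m$.* By (12), $B=mT/(m+4T)$. Apply Proposition 2 with $\beta=\beta_0$ and $h$ blocks of size one. Then
$$\sum_j\varphi_j=\beta T,\qquad \nu_j=\frac{m\,j(h-j)}{2T},\qquad\sum_j\nu_j=m,$$
so (11) reads $\Delta\ge\eta B$. If the integer $2T$ divides $m$, we can take $\eta=1$. In general we can take $\eta=1-h/m$, which suffices since $h\le2m^{1/3}$.

2) *Case $h^3-h>6m$.* By (12), the minimizer $\beta$ of $f$ is at most $1/3$. Let $S\le S'$ be the smallest and largest integers attaining $\psi(\beta)$. Both belong to $\{\lfloor1/(3\beta)\rfloor,\lceil1/(3\beta)\rceil\}$, so $\beta S$ and $\beta S'$ lie in $[1/6,2/3]$.

Put $a_s=s^2(1-\beta s)$. Near $\beta$, the function $\psi$ is the maximum of two smooth functions, possibly identical, whose derivatives at $\beta$ are $-2a_S$ and $-2a_{S'}$. Optimality of $\beta$ therefore implies that
$$m\ \text{ lies between }\ 4\beta T/a_S\ \text{ and }\ 4\beta T/a_{S'} .\tag{13}$$
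Since $a_S,a_{S'}\asymp\beta^{-2}$, we obtain $\beta h\asymp m^{1/3}$. Hence $B\ge\beta^2T\asymp hm^{2/3}$, while $B\le h(m/36)^{2/3}$ by the calculation in Theorem 1. If $h^3/m\to\infty$, then $\beta\to0$, $\psi(\beta)\sim4/(27\beta)$ and $T\sim h^3/12$. As the minimum of $\beta^2h^3/12+m/(27\beta)$ is $h(m/36)^{2/3}$, this proves b).

Put $\varepsilon=m^{-1/3}$, so that $S,S'\asymp\varepsilon h$. We have $\int_0^h\varphi=\beta h^3/12=(1+O(\varepsilon))\beta T$. By (13) and continuity, there is $b\in[0,h]$ with
$$\frac4{a_S}\int_0^b\varphi+\frac4{a_{S'}}\int_b^h\varphi=\frac{mh^3}{12T}=(1+O(\varepsilon))\,m .$$
Take $\lfloor b/S\rfloor$ blocks of size $S$, followed by as many blocks of size $S'$ as fit, and add the remaining slots to the last block. There are $k\asymp1/\varepsilon$ blocks, and $S_j\in\{S,S'\}$ for $j<k$.

The sums $\sum_jS_j\varphi_j$ and $\sum_j\nu_j=\sum_j4S_j\varphi_j/a_{S_j}$ are Riemann sums for the integrals above, with mesh $O(\varepsilon h)$. Since $|\varphi'|\le\beta h/2$ and $1/a_{S_j}\asymp m/(\beta T)$, we get
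$$\sum_jS_j\varphi_j=(1+O(\varepsilon))\,\beta T,\qquad\sum_j\nu_j=(1+O(\varepsilon))\,m .$$
Proposition 2 thus applies with $\eta=1-O(\varepsilon)$. Since $S_j(1-\beta S_j)^2=\psi(\beta)$ for all $j<k$, (11) gives $\Delta\ge(1-O(\varepsilon))f(\beta)$. $\square$

**Corollary 1.** Fix $\rho>1$ and consider normalized instances with mean load $\bar\pi\ge\rho m$. As $m\to\infty$, uniformly in $h$, the supremum of $\mathrm{PoA}-1$ is $(1+O(m^{-1/3}))\,B(m,h)/(h\rho^2m^2)$. Its supremum over all horizons is
$$\big(1+O(m^{-1/3})\big)\ 36^{-2/3}\rho^{-2}\,m^{-4/3}.$$

**Proof.** The upper bound follows from (1). In the instances above $k=O(m^{1/3})$, so for large $m$ we can choose $\ell_1\ge m$ to make $\bar\pi=\rho m$. Then $F(x^\star)\le h(\rho m+k)^2$, which gives the lower bound. Finally, $\sup_hB(m,h)/h=(m/36)^{2/3}$. $\square$

**Remark 1.** No argument valid for general convex constraint sets can improve the order of (5). Take the instance of Case 1 with $m=2T$. It has $j(h-j)$ vehicles of type $j$, and $\Delta=h(h^2-1)/36$. Move the charging of type $j$ outside slots $j$ and $j+1$ into $x^0$. Distinct types of equal parity then use disjoint slots, so the vehicles can be bundled into at most $h^2/2$ agents with product constraint sets in $[0,1]^h$. The equilibrium and the improving moves are unchanged, and $\Delta/h$ is now proportional to the number of agents.

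## 4 Effect of random heterogeneity

The instances of Section 3.3 depend on $m$, whereas in [3] vehicles are drawn from a fixed distribution. We now show that the exponent is the same in that model if the time resolution is not bounded in advance.

**Assumption 2.** There are countably many slots, with $W=\sum_tw_t<\infty$. The parameters $(\gamma^i,\underline x^i,\overline x^i)$ are i.i.d., each vehicle can charge in finitely many slots, and $\mathbb E[r_1^3]<\infty$. The non-PEV demand is $x^0=m\hat x^0$, with $\|\hat x^0\|_p<\infty$.

For each $m$ the vehicles use finitely many slots, so (1) and Theorem 1 remain valid.

**Theorem 3.** Under Assumption 2, almost surely,
$$\limsup_{m\to\infty}\ m^{4/3}(\mathrm{PoA}-1)\le\Big(\frac{\mathbb E[r_1^3]}{36}\Big)^{2/3}\Big(\frac W{\mathbb E[\gamma^1]+\sum_t\hat x^0_t}\Big)^2 .$$
Conversely, there are a model satisfying Assumption 2, with $W=1$ and $r_i=1$, and a constant $c>0$ such that, almost surely, for all large $m$,
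$$\mathrm{PoA}-1\ge c\,m^{-4/3}(\log m)^{-10/3}.$$

**Proof.** The first claim follows from Theorem 1 and the strong law of large numbers, noting that $\gamma^i\le Wr_i$.

1) *The model.* Let $c_0=(\sum_{s\ge1}s^{-2})^{-1}$. For each $s\ge1$, take a group of $k_s=2^s$ slots, each of weight $\omega_s=c_0s^{-2}/k_s$. For $1\le j<k_s$, a vehicle has type $(s,j)$ with probability $\theta_s=c_0s^{-2}/(k_s-1)$. It then requests energy $\omega_s$, has limits $[0,\omega_s]$ in slots $j$ and $j+1$ of group $s$, and cannot charge elsewhere. Let $\hat x^0$ equal $\omega_s\theta_s/4$ in the first slot of group $s$, $3\omega_s\theta_s/4$ in the last, and zero in the others. All prices are at most $2m$, so $F(x^\star)\le4m^2$.

2) *The relevant group.* For large $m$, let $s$ be the largest index with $m\theta_s\ge k_s^2$. Write $k=k_s$, $\omega=\omega_s$ and $n=m\theta_s$. Then $s\asymp\log m$ and $k\asymp(m/\log^2m)^{1/3}$.

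Let $N_j$ be the number of vehicles of type $(s,j)$. Put $Z_j=\sum_{l\le j}(N_l-n)$, $Z_0=0$ and $Z=\max_j|Z_j|$. Each $Z_j$ is a centred binomial variable of variance at most $nk$. Since $n\ge k^2$, Bernstein's inequality gives $\mathbb P\{Z>n/32\}\le2ke^{-c'k}$ for an absolute $c'>0$. This is summable in $m$. By the Borel–Cantelli lemma, almost surely $Z\le n/32$ for all large $m$, which we now assume.

3) *The equilibrium.* Let $\pi_1,\dots,\pi_k$ be the equilibrium prices in group $s$, and let $\delta_j=\pi_{j+1}-\pi_j$. By (3), type $(s,j)$ places the fraction $u_j$ of its energy in slot $j$, where $u_j$ is the projection of $(1+\delta_j)/2$ onto $[0,1]$.

Put $M_j=\sum_{t\le j}(\pi_t-n)$. Summing the loads gives $M_0=0$, $M_k=Z_{k-1}$ and, for $0<j<k$,
$$M_j=n\big(u_j-\tfrac34\big)+(1-u_j)Z_{j-1}+u_jZ_j .\tag{14}$$
The sequence $M_j+j(k-j)/4$ has second difference $\delta_j-1/2$. At an interior minimizer we thus have $u_j\ge3/4$, and so $M_j\ge-Z$. At an interior maximizer we have $u_j\le3/4$, and so $M_j\le Z$. At the endpoints $|M_j|\le Z$. It follows that $|M_j|\le Z+k^2/16$ for all $j$. By (14),
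$$|u_j-\tfrac34|\le(2Z+k^2/16)/n\le\tfrac18 .$$
In particular, $\delta_j\ge1/4$ and $1-u_j\ge1/8$.

4) *An improvement.* Since $N_j\ge15n/16$ and $n\ge k^2$, the vehicles of type $(s,j)$ can together move energy $\omega j(k-j)/8$ from slot $j+1$ to slot $j$. Make these moves for all $j$, and put $T_k=(k^3-k)/12$. In (2) we then have $\langle\pi,D\rangle\ge\omega T_k/16$ and $\|D\|_p^2=\omega T_k/16$. Hence
$$\Delta\ge\omega T_k/16\asymp k^2/s^2\asymp m^{2/3}(\log m)^{-10/3}.$$
Dividing by $F(x^\star)\le 4m^2$ concludes the proof. $\square$

## 5 Effect of the price function

We return to finitely many slots. Let the price in slot $t$ be a continuously differentiable function $P_t(L_t)$, so that vehicle $i$ pays $\sum_tx^i_tP_t(L_t(x))$. The game need not have a potential. Every Nash equilibrium still satisfies (3), with $\pi_t=P_t(L_t)$ and with $P_t'(L_t)$ in place of $p_t$.

### 5.1 A common convex price curve

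As in [2], let the price depend on demand relative to capacity, $P_t(L)=P(p_tL)$. The social cost is $F_P(x)=\sum_tL_t(x)P(p_tL_t(x))$.

**Theorem 4.** Let $P$ be twice continuously differentiable, convex and strictly increasing on $[0,\infty)$. Let $Y=\max_tp_t(x^0_t+\sum_i\overline x^i_t)$, and let $K$ be the maximum of $2P'(y)+yP''(y)$ on $[0,Y]$. Every Nash equilibrium $x$ satisfies
$$F_P(x)-\min_XF_P\le2KW(R/36)^{2/3}.$$

**Proof.** Put $y_t=p_tL_t(x)$. If $x^i_s>\underline x^i_s$ and $x^i_t<\overline x^i_t$, the equilibrium conditions and convexity give
$$P(y_s)\le P(y_t)+p_tx^i_tP'(y_t)\le P(y_t+p_tx^i_t).$$
Hence $y_s\le y_t+p_tx^i_t$. There is thus a number $\xi_i$ that is at least every such $y_s$ and at most every such $y_t+p_tx^i_t$. It follows that (4) holds with $\pi=y$, $\mu_i=\xi_i+r_i$, and $2r_i$ in place of $r_i$.

The proof of Theorem 1 uses the equilibrium only through (4). With $x^\star$ still denoting a minimizer of the quadratic cost $F$, it gives
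$$F(x)-F(x^\star)\le4W(R/36)^{2/3}.$$

At $x^\star$, no vehicle can move energy from a slot to another with a smaller value of $p_tL_t$. This implies the first-order optimality conditions of $\sum_tw_t\,\chi(p_tL_t)$ for every differentiable convex $\chi$ on $[0,Y]$. Thus $x^\star$ minimizes all these functions, as observed in [11, 12, 1].

Taking $\chi(y)=yP(y)$ shows that $x^\star$ minimizes $F_P$. Taking $\chi(y)=Ky^2/2-yP(y)$ gives $F_P(x)-F_P(x^\star)\le\frac K2(F(x)-F(x^\star))$. $\square$

In the usual scaling, $P(y)=P_0(y/m)$ for a fixed nonnegative curve $P_0$, the ratings are bounded, and $Y$ and $\bar\pi$ are of order $m$. Then $K=O(1/m)$, while $\min F_P\ge W\bar\pi P(\bar\pi)$ by Jensen's inequality. The price of anarchy is therefore $1+O(m^{-4/3})$, uniformly in $h$.

### 5.2 Slot-dependent price functions

With unrelated functions $P_t$, the price of anarchy need not tend to one [5]. The natural benchmark is then a Wardrop equilibrium. This is a profile $z\in X$ in which each $z^i$ minimizes over $X^i$ the bill at the frozen prices $P_t(L_t(z))$.

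**Theorem 5.** Suppose that $p_t\le P_t'\le\kappa p_t$ on the attainable loads of each slot $t$. For every Nash equilibrium $x$ and Wardrop equilibrium $z$,
$$\|L(x)-L(z)\|_p\le(\kappa/3)^{7/6}\,W^{1/2}R^{1/3}.$$
For $\kappa=1$ the constant is optimal.

**Proof.** Let $\pi_t=P_t(L_t(x))$ and $D=L(x)-L(z)$. Inequalities (4) hold with weights $\tilde w_t=1/P_t'(L_t(x))\in[w_t/\kappa,w_t]$ and ratings $\kappa r_i$. Proposition 1 for these weights gives $g$ with $\|\pi-g\|_w^2\le\kappa\beta^2W^3/12$ and $\langle g,D\rangle\le\kappa^3R/(54\beta)$.

The Wardrop condition gives $\sum_tP_t(L_t(z))D_t\ge0$. Together with $P_t'\ge p_t$, this yields
$$\|D\|_p^2\le\langle\pi,D\rangle\le\beta\Big(\frac{\kappa W^3}{12}\Big)^{1/2}\|D\|_p+\frac{\kappa^3R}{54\beta}.$$
Minimizing over $\beta$ gives $\|D\|_p^3\le(\kappa/3)^{7/2}W^{3/2}R$.

For optimality, use the staircase of Proposition 2 with blocks of size one, steps $\delta_j=2/3$, and $2j(h-j)$ vehicles of type $j$. Then $m=4T$. Moving energy $1/6$ from slot $j+1$ to slot $j$ for each vehicle of type $j$ makes the load constant, and so gives a Wardrop equilibrium. Here $\|D\|_p^2=m/9$, which is asymptotic to $3^{-7/3}hm^{2/3}$ as $h\to\infty$. $\square$

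For bounded ratings, the per capita loads thus differ by $O(m^{-2/3})$. The rate $O(m^{-1/2})$ of [6, Theorem 1] and [7, Theorem 11] was obtained for general convex constraint sets.

## 6 Effect of the distribution network

Consider again the linear prices of Section 2. Let the vehicles be the leaves of a rooted tree. Every node $v$ other than the root and the leaves is a *feeder*, and imposes the constraints
$$\sum_{i\text{ below }v}x^i_t\le C^v_t,\qquad t\in H .\tag{15}$$
The network has *depth* $d$ if every vehicle lies below at most $d$ feeders. We assume that some $x\in X$ satisfies (15), and $x^\star$ now minimizes $F$ subject to these constraints.

We use the variational equilibrium, the usual solution concept under shared constraints [6]. It is a feasible profile supported by congestion charges $\lambda^v_t\ge0$ that vanish unless (15) is tight. The nodal price $\pi^v_t$ equals $\pi_t$ at the root and increases by $\lambda^v_t$ on descending to feeder $v$. Each vehicle satisfies (3) at the nodal price of its parent.

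These are the optimality conditions for minimizing $F(x)+\sum_i\|x^i\|_p^2$ over $X$ subject to (15). The equilibrium $x^N$ therefore exists and is unique, and (5) still holds.

**Theorem 6.** Let $\alpha_d=1/(2^{d+2}-1)$.

a) In every network of depth $d$ with $r_i\le r$ for all $i$,
$$\Delta\le25(d+1)\,Wr^2\,m^{1-\alpha_d}.$$

b) For every $d$ there is $c_d>0$ with the following property. For all large $m$, there is a normalized instance of depth $d$, with equilibrium loads in $[m,2m]$, for which $\Delta\ge c_d\,h\,m^{1-\alpha_d}$.

Consequently, the worst price of anarchy over normalized instances of depth $d$ with $\bar\pi\ge m$ is $1+\Theta(m^{-1-\alpha_d})$, with constants depending only on $d$.

### 6.1 Upper bound

Rescale energy so that $r=1$, and write $x=x^N$, $z=x^\star$ and $D=L(x)-L(z)$. We represent $x-z$ as a flow in a directed graph $G$.

The nodes of $G$ are the vehicles and the pairs $(v,t)$, where $v$ is a feeder or the root. For a vehicle $i$, the symbol $(i,t)$ denotes the node $i$. For each tree edge, with parent $v$ and child $c$, and each slot $t$, consider the sum of $x^i_t-z^i_t$ over the vehicles in the subtree of $c$. If this sum is positive, draw an arc from $(v,t)$ down to $(c,t)$. If it is negative, draw the opposite arc. The arc carries a flow equal to the absolute value of the sum.

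Flow is conserved everywhere except at the root nodes, where the net outflow in slot $t$ is $D_t$. An arc leaving a vehicle is called an *exit arc*. An exit arc in slot $t$ carries flow at most $w_t$.

Label the nodes by $U(v,t)=\pi^v_t$ and $U(i)=\mu_i$. The equilibrium conditions give three facts.

- Along a downward arc, $U$ does not decrease. This follows from $\lambda^v_t\ge0$ and the first implication in (3).
- Along an upward arc leaving a feeder, $U$ is constant. Indeed, $z$ loads that feeder more than $x$ does, so its constraint is slack at $x$.
- Along an exit arc, $U$ decreases by at most $1$, by the second implication in (3).

Given tolls $\tau^i_t\ge0$ on the exit arcs, define the *gain* of a directed path as the label of its first node, minus the label of its last node, minus its tolls. Gain is additive under concatenation.

**Proposition 3.** Let $u\ge4$ and $J_\ell=u^{2^\ell-1}$. There are tolls, with $\sum_tw_t\tau^i_t\le12(d+1)W/u$ for every $i$, such that every simple path in $G$ has gain at most $J_{d+1}$.

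**Proof.** For a tree node $c$, let $G_c$ consist of the arcs arising from the tree edges below $c$ and from the edge to its parent, if any. Vehicles have height $0$ and the root has height at most $d+1$.

Starting from zero tolls, we process the tree nodes by increasing height. At a node $c$ of height $\ell$ we ensure that simple paths in $G_c$ have gain at most $J_\ell$. Tolls are only ever raised, so earlier guarantees persist. If $c$ is a vehicle, a simple path in $G_c$ contains at most one exit arc, and its gain is at most $1=J_0$.

1) *New tolls.* Let $v$ have height $\ell+1$ and put $J=J_\ell$. Divide the real line into bands $[nJ,(n+1)J)$, $n\in\mathbb Z$. Call a band *heavy* if the slots $t$ with $\pi^v_t$ in that band have total weight greater than $4W/(uJ)$, and *light* otherwise. There are at most $uJ/4$ heavy bands.

For every vehicle $i$ below $v$, raise $\tau^i_t$ by $J$ whenever $\pi^v_t$ lies in $[\mu_i-1,\mu_i+J]$ and in a light band. This interval meets at most three bands, so $\sum_tw_t\tau^i_t$ grows by at most $12W/u$. Each vehicle is affected at most $d+1$ times, which gives the stated budget.

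2) *Excursions.* An *excursion* is a simple path in $G_v$ from $(v,s)$ to $(v,t)$, with $s\ne t$, that has no other node of the form $(v,\cdot)$. It lies in $G_c$ for a single child $c$. Its gain was therefore at most $J$ before the new tolls. We claim that if its gain is still positive, then $\pi^v_t$ lies in a heavy band.

The slot index changes only at vehicles, so the excursion visits a vehicle. Let $i$ be the last one. After $i$ the path stays in slot $t$ and, being simple, climbs the tree directly to $v$. The label is constant after the exit arc, so $\pi^v_t\ge\mu_i-1$.

The part of the excursion up to $i$ has gain at most $J$. The whole excursion thus has gain at most $J+\mu_i-\pi^v_t$, and a positive gain forces $\pi^v_t\le\mu_i+J$. If the band of $\pi^v_t$ were light, $\tau^i_t$ would have been raised by $J$, and the gain would be at most zero. This proves the claim.

3) *General paths.* Take a simple path in $G_v$. Arcs between $v$ and its parent can only be its first or last arc. They have nonpositive gain, so we delete them. If the remaining path avoids all nodes $(v,\cdot)$, its gain is at most $J$. Otherwise, these nodes cut it into an initial piece, a sequence of excursions, and a final piece. The two end pieces have gain at most $J$ each.

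Traverse the excursions in order. Whenever one ends in a heavy band, skip to the last node $(v,\cdot)$ of the path whose label is in the same band. That excursion has gain at most $J$. So does the skipped stretch, because its end labels lie in one band. This occurs at most once for each heavy band, and all other traversed excursions have nonpositive gain. The total gain is at most
$$2J+2J\cdot\frac{uJ}4\le uJ^2=J_{\ell+1}.\qquad\square$$

**Proof of Theorem 6.a).** Let $u=m^{\alpha_d}$. If $u<4$, then (5) gives $\Delta\le mW\le4mW/u$, which suffices.

Otherwise, decompose the flow into cycles and simple paths [14]. The paths run from root nodes with $D_s>0$ to root nodes with $D_t<0$, and their total value is $\|D\|_1/2\le\sqrt W\|D\|_p/2$. The quantity $\langle\pi,D\rangle$ is the sum, over these paths, of the path value times the drop in $U$. By Proposition 3 and the bound on the flow through exit arcs,
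$$\langle\pi,D\rangle\le\frac{J_{d+1}\sqrt W}2\,\|D\|_p+\frac{12(d+1)\,mW}u .$$
By (2), $\Delta\le J_{d+1}^2W/4+24(d+1)mW/u$. The claim follows since $J_{d+1}^2=m/u$. $\square$

### 6.2 Lower bound

We again build a staircase, this time of nodal prices. Different feeders can use the same slots for different steps, so the staircase can be much longer.

**Proof of Theorem 6.b).** Let $u\ge2$ be an integer and $J_\ell=u^{2^\ell-1}$. For $1\le\ell\le d+1$, put $N_\ell=J_\ell/J_{\ell-1}=uJ_{\ell-1}$. Let $k=J_{d+1}$ and $n=N_{d+1}$.

1) *Network and slots.* There are $k$ classes of vehicles, numbered $1,\dots,k$. For $1\le\ell\le d+1$, split them into groups of $J_\ell$ consecutive classes. The groups of levels $1,\dots,d$ are the feeders, and the single group of level $d+1$ is the root.

For $1\le j<k$, junction $j$ lies between classes $j$ and $j+1$. Its *owner* is the smallest group containing both classes, and its *level* $\ell$ is that of its owner. Its *position* is $a=(j/J_{\ell-1})\bmod N_\ell$, which lies in $\{1,\dots,N_\ell-1\}$. Junctions with the same owner have different positions.

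For each pair $(\ell,a)$, create a block of $n/N_\ell$ slots, and let $H(j)$ be the block corresponding to junction $j$. Add two further blocks $H(0)$ and $H(k)$, of $n$ slots each. Then $h\le(d+3)n$, and $H(j-1)\neq H(j)$ for all $j$.

2) *Vehicles.* A vehicle of class $j$ has limits $[0,1]$ on $H(j-1)\cup H(j)$ and cannot charge elsewhere. It charges at rate $3/4$ on $H(j-1)$ and $1/4$ on $H(j)$, which defines its energy request. Class $j$ contains
$$k\Big(\frac n{|H(j-1)|}+\frac n{|H(j)|}\Big)$$
vehicles. There are at most $k/J_{\ell-1}$ junctions of level $\ell$, and each has $n/|H(j)|=N_\ell$. The total number of vehicles is therefore at most
$$2k\big(1+(d+1)ku\big)\le2(d+2)k^2u=2(d+2)\,u^{1/\alpha_d}.$$
Choose the largest $u$ for which the last expression is at most $m$, and enlarge class $1$ so that there are exactly $m$ vehicles. Then $k^2=u^{1/\alpha_d-1}\ge c_d'\,m^{1-\alpha_d}$ for some $c_d'>0$.

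3) *Equilibrium.* Choose $x^0$ so that the load on $H(j)$ is $m+j/2$ if $j\in\{0,k\}$ or $j$ has level $d+1$, and is $m$ on all other blocks. For each junction $j$ of level at most $d$, set the capacity of its owner on $H(j)$ equal to the owner's current load, and set the congestion charge to $j/2$. All other capacities are $m$, which imposes no restriction, and their charges are zero.

Only feeders of level $\ell$ have charges on blocks of level $\ell$. Hence class $j$ sees the nodal price $m+(j-1)/2$ on $H(j-1)$ and $m+j/2$ on $H(j)$. Since $(j-1)/2+3/4=j/2+1/4$, conditions (3) hold, and the profile is the equilibrium.

4) *An improvement.* A vehicle of class $j$ can move energy $\min\{|H(j-1)|,|H(j)|\}/4$ from $H(j)$ to $H(j-1)$, uniformly over the slots. Every class can therefore move a total of $nk/4$. Let all classes do so.

At each junction, the changes of the two adjacent classes cancel within its owner. Thus (15) still holds, and the total load changes only on the two end blocks, by $k/4$ per slot. By (2),
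$$\Delta\ge2\cdot\frac{nk}4\cdot\frac k2-2n\Big(\frac k4\Big)^2=\frac{nk^2}8\ge\frac{hk^2}{8(d+3)} .$$
This proves b). The final statement of the theorem follows from (1) and from $F(x^\star)\le4hm^2$ in this instance. $\square$

## 7 Concluding remarks

We determined the worst-case inefficiency of the PEV charging game as a function of the population size and the horizon. Uniformly in the horizon, the price of anarchy approaches one at the rate $m^{-4/3}$, with an explicit optimal constant. Each layer of network constraints roughly halves the improvement in the exponent over the rate $1/m$.

The constants in Theorems 4 and 6 have not been optimized, and Theorem 6 concerns variational equilibria only. Its lower bound uses time-varying capacities and vehicles that are available in two separate blocks. We do not know whether the same exponents hold when every vehicle has one uninterrupted charging window.

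## References

[1] L. Gan, U. Topcu and S. H. Low. Optimal decentralized protocol for electric vehicle charging. *IEEE Transactions on Power Systems*, 28(2), 2013.

[2] Z. Ma, D. S. Callaway and I. A. Hiskens. Decentralized charging control of large populations of plug-in electric vehicles. *IEEE Transactions on Control Systems Technology*, 21(1), 2013.

[3] L. Deori, K. Margellos and M. Prandini. Price of anarchy in electric vehicle charging control games: When Nash equilibria achieve social welfare. *Automatica*, 96, 2018. arXiv:1612.01342.

[4] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. *Proceedings of STACS*, 1999.

[5] D. Paccagnan, F. Parise and J. Lygeros. On the efficiency of Nash equilibria in aggregative charging games. *IEEE Control Systems Letters*, 2(4), 2018. arXiv:1803.02583.

[6] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros. Nash and Wardrop equilibria in aggregative games with coupling constraints. *IEEE Transactions on Automatic Control*, 64(4), 2019. arXiv:1702.08789.

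[7] P. Jacquot and C. Wan. Routing game on parallel networks: the convergence of atomic to nonatomic. arXiv:1804.03081, 2018.

[8] T. Roughgarden and F. Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. *Journal of Economic Theory*, 156, 2015.

[9] P. Jacquot, O. Beaude, S. Gaubert and N. Oudjane. Analysis and implementation of a hourly billing mechanism for demand response management. arXiv:1712.08622, 2017.

[10] T. Robertson, F. T. Wright and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[11] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2), 1980.

[12] B. Hajek. Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory*, 36(6), 1990.

[13] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4(4), 1975.

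[14] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.
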